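\documentclass[a4paper,UKenglish]{lipics-v2021}

\title{The Limit Values of Discounted Hyperproperties}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic and verification}
\keywords{Hyperlogics, Discounting, Quantitative verification, Computable reals}
\hideLIPIcs
\nolinenumbers

\usepackage{stmaryrd,xspace}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathcal K}
\newcommand{\Kall}{\mathcal K_{\mathrm{all}}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\LTLtemp}{\ensuremath{\mathrm{LTL}_{\mathrm{temp}}}\xspace}
\newcommand{\HLTLtemp}{\ensuremath{\mathrm{HyperLTL}_{\mathrm{temp}}}\xspace}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\val}{\mathrm{val}}
\newcommand{\limval}{\mathrm{val}_{\lim}}
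\DeclareMathOperator{\X}{\mathbf X}
\DeclareMathOperator{\F}{\mathbf F}
\DeclareMathOperator{\G}{\mathbf G}
\newcommand{\U}{\mathbin{\mathbf U}}

\begin{document}
\maketitle

\begin{abstract}
The logic \HLTLtemp of Graepler, Monmege and Talbot measures how well a system satisfies a hyperproperty by discounting late events. We ask what becomes of this value when the discount factor $\lambda$ tends to $1$. For formulas whose discounted operators all use the sequence $(\lambda^i)_i$, over finite Kripke structures with rational weights, we show that the value always converges, and we determine the possible limits. At quantifier alternation depth $k$, they are exactly the reals of $[0,1]$ that can be approximated within $2^{-n}$ in non-deterministic space $\exp_k(O(n))$, where $\exp_k$ is the $k$-fold iterated exponential. Hence every alternation yields new limits, and the full logic yields exactly the elementary reals of $[0,1]$. Already for discounted LTL, the limit can be transcendental, and comparing it with $2/3$ is undecidable.
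\end{abstract}

\section{Introduction}

Many security requirements compare several executions of a system. They are hyperproperties~\cite{CS10}, and the logic HyperLTL~\cite{CFK14} expresses them by quantifying over traces. A Boolean verdict is often too coarse for such requirements, since a leak after a billion steps counts as much as an immediate one. Graepler, Monmege and Talbot~\cite{GMT26} therefore added to HyperLTL the discounted operators of Almagor, Boker and Kupferman~\cite{ABK14,ABK16}. In the resulting logic \HLTLtemp, a formula has a value in $[0,1]$. With exponential discounting, an eventuality fulfilled after $i$ steps is worth $\lambda^i$. Consider for instance
\begin{equation}\label{eq:release}
\psi_{\mathsf{rel}}\quad=\quad\forall\pi\,\exists\pi'\quad \G_\lambda(p_\pi\leftrightarrow p_{\pi'})\land\F_\lambda p_{\pi'}
\end{equation}
where $p$ stands for the public release of some data. It asks that every execution be matched by one that looks the same for a long time, and yet releases the data soon.

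The factor $\lambda$ is rarely part of the requirement. It is the price of one step of the model, and it approaches $1$ as steps become short compared with the time scale that matters to the user. In decision and game theory, one removes this parameter by letting it tend to~$1$. For finite models with rational data, the limit of the normalised value is rational for Markov decision processes~\cite{Bla62} and algebraic for zero-sum stochastic games~\cite{BK76}. Under imperfect information it may fail to exist~\cite{Zil16}. For the discounted $\mu$-calculus, suitable limits give back the classical semantics~\cite{AHM03}. This is not so for \HLTLtemp: on the system that allows every trace, $\psi_{\mathsf{rel}}$ is false without discounting, but its value tends to $1/2$.

In this article, we ask \emph{whether the value of a formula always converges when $\lambda$ tends to $1$, and which numbers can be obtained in this way}. Throughout, all discounted operators of a formula share the same factor $\lambda$, and Kripke structures are finite with rational weights.

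Convergence is proved in Section~\ref{sec:limit}. The proof also shows that, for a formula with $k$ quantifier alternations, the limit can be approximated within $2^{-n}$ in non-deterministic space $\exp_k(O(n))$. In Section~\ref{sec:expr}, we prove the converse: every real of $[0,1]$ that can be approximated within this bound is the limit of a formula with $k$ alternations, over one fixed Boolean structure with two states. Thus the alternation hierarchy of the logic coincides, level by level, with a space hierarchy of real numbers. The case $k=0$ concerns the logic \LTLtemp of~\cite{ABK14}. Its limits are the reals of $[0,1]$ approximable in non-deterministic linear space, which include $1/e$ and $\ln 2$. We deduce that model checking \LTLtemp is undecidable in the limit.

To our knowledge, earlier results on the values of these logics all concern fixed discounting sequences. Model checking \LTLtemp is then decidable, and the undecidability results of~\cite{ABK14,ABK16} need an additional average operator. For \HLTLtemp, the article~\cite{GMT26} solves a promise problem, solves the exact problem for several fragments, and approximates the value. Its approximation unrolls the discounted operators up to a horizon that grows without bound as $\lambda$ tends to $1$, so it does not give convergence. Alur et al.~\cite{ABJ23} use a formula close to~\eqref{eq:release} to show that the memory of optimal policies grows with $\lambda$.

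Several of our tools are borrowed. Measuring time against an auxiliary periodic trace is the alternating-colour technique of Kupferman, Piterman and Vardi~\cite{KPV09}. Nested binary counters, which gain one exponential per alternation, are due to Stockmeyer~\cite{Sto74} and to Sistla, Vardi and Wolper~\cite{SVW87}. Additive constraints on delays are a known source of undecidability for timed automata~\cite{BD00}, and the link between precision and space appears in~\cite{AB01}. The specific difficulty here is that a formula is finite, and has no constant from which to obtain the real it must produce. We overcome it with a construction in which each approximation of that real allows enough exact counting to certify the next one. Levels that check each other are familiar from self-simulating tilings~\cite{DRS12}, and our characterisation is in the spirit of the one of Hochman and Meyerovitch for entropies~\cite{HM10}.

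\section{Preliminaries}

\subparagraph*{Kripke structures}
A \emph{Kripke structure} $\K$ has a finite set of states, a non-empty set of initial states and a total transition relation. Each state gives a rational weight in $[0,1]$ to each of finitely many atomic propositions. The structure is \emph{Boolean} if all weights are $0$ or $1$. Its \emph{traces} are the sequences of labels of the infinite paths that start in an initial state. We let $\Kall$ be the two-state Boolean structure that generates all Boolean traces over a single proposition $p$. We identify its traces with the subsets of $\N$.

\subparagraph*{Büchi automata and first-order logic}
Non-deterministic Büchi automata (NBA) are closed under intersection, projection and complement. Over a fixed alphabet, an NBA with $s$ states has a complement whose states are words of length polynomial in $s$, and whose initial states, accepting states and transitions can be recognised in space polynomial in $s$~\cite{KV01}. By \emph{first-order formula}, we mean a formula over $(\N,<)$ with unary predicates. Every first-order sentence is effectively equivalent to an LTL formula evaluated at position $0$~\cite{Kam68,GPSS80}.

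\subparagraph*{HyperLTL with temporal quality}
We use the logic \HLTLtemp of~\cite{GMT26} with the single discounting sequence $(\lambda^i)_{i\in\N}$, where $\lambda\in(0,1)$ is a parameter:
\begin{align*}
\psi&::=\exists\pi\,\psi\mid\forall\pi\,\psi\mid\phi &
\phi&::=p_\pi\mid\lnot\phi\mid\phi\lor\phi\mid\X\phi\mid\phi\U\phi\mid\phi\U_\lambda\phi
\end{align*}
Given an assignment of traces to the variables, a quantifier-free formula has a value $\sem\phi(x)$ at each position $x\in\N$. The value of $p_\pi$ is the weight of $p$ at position $x$ of the trace $\pi$. Negation is $a\mapsto1-a$, disjunction is maximum, $\sem{\X\phi}(x)=\sem\phi(x+1)$, and
\begin{equation}\label{eq:until}
\sem{\phi_1\U_\lambda\phi_2}(x)=\sup_{y\geq x}\,\min\Big(\lambda^{y-x}\sem{\phi_2}(y),\ \min_{x\leq z<y}\lambda^{z-x}\sem{\phi_1}(z)\Big).
\end{equation}
The operator $\U$ is defined in the same way, with $1$ in place of $\lambda$. We use the usual abbreviations, along with $\F_\lambda\phi=\mathrm{true}\U_\lambda\phi$ and $\G_\lambda\phi=\lnot\F_\lambda\lnot\phi$, where $\mathrm{true}$ is the constant $1$. The value $\val_\lambda(\K,\psi)$ of a closed formula is obtained by evaluating its quantifier-free part at position $0$, and by reading $\exists$ and $\forall$ as supremum and infimum over the traces of $\K$.

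A formula has \emph{alternation depth} $k$ if its prefix has $k+1$ maximal blocks of identical quantifiers. The value of an \LTLtemp formula $\phi$ over $\K$ is that of $\forall\pi\,\phi$.

\subparagraph*{Approximable reals}
Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

\begin{definition}
A real $r$ is \emph{$k$-approximable} if there are a non-deterministic Turing machine and a constant $c$ such that, on input $1^n$ with $n\geq1$, every run uses space at most $\exp_k(cn)$, some run accepts, and every accepting run outputs an integer $a$ with $|r-a2^{-n}|\leq2^{-n}$. A real is \emph{elementary} if it is $k$-approximable for some $k$.
\end{definition}

We use the theorems of Savitch and of Immerman and Szelepcsényi, as well as the space hierarchy theorem (see~\cite{Pap94}). By the first one, the machine can be taken deterministic when $k\geq1$.

\section{Limit quality for HyperLTL}\label{sec:limit}

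\subsection{Definitions and examples}

\begin{definition}
The \emph{limit value} of a closed formula $\psi$ over a Kripke structure $\K$ is $\limval(\K,\psi)=\lim_{\lambda\to1^-}\val_\lambda(\K,\psi)$.
\end{definition}

\begin{example}
Consider the formula~\eqref{eq:release} over $\Kall$. Given $\pi$, we can choose $\pi'$ by adding $p$ at a position $i$, which secures $\min(1-\lambda^i,\lambda^i)$. Nothing better can be done if $p$ never holds in $\pi$. Hence the value is $\max_i\min(1-\lambda^i,\lambda^i)$. It equals $1/2$ when $1/2$ is a power of $\lambda$, and is smaller otherwise. It thus oscillates infinitely often, and tends to $1/2$.\qed
\end{example}

\begin{example}
Nested operators add delays. Over $\Kall$, the formula
\[\exists\pi\,\exists\pi'\quad\lnot\F_\lambda p_\pi\ \land\ \G(p_\pi\to\lnot\F_\lambda p_{\pi'})\ \land\ \F_\lambda(p_\pi\land\F_\lambda p_{\pi'})\]
asks for two long delays whose sum is short. Its value is $\max_{i,j}\min(1-\lambda^i,1-\lambda^j,\lambda^{i+j})$. Its limit value is the greatest $v\in[0,1]$ with $v\leq(1-v)^2$, namely $(3-\sqrt5)/2$.\qed
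\end{example}

\subsection{A convergence property}

We fix a Kripke structure $\K$ and a closed formula $\psi$ of alternation depth $k$. Let $d$ be the nesting depth of $\U_\lambda$ in $\psi$. The constants hidden in $O(\cdot)$ depend on $\K$ and $\psi$.

We first replace the small discount at every step by a fixed discount at the ticks of a slow clock. Let $n\geq1$ and $\eps=2^{-n}$. Let $V$ be the set of multiples of $\eps^2$ in $[0,1]$, and let $\gamma\colon V\to V$ map $a$ to $(1-\eps)a$ rounded down to $V$. A \emph{clock} is a set $C\subseteq\N$. The \emph{clocked semantics} is obtained by rounding the weights of $\K$ down to $V$, and by replacing each product $\lambda^{y-x}a$ in~\eqref{eq:until} by the iterate $\gamma^{|C\cap[x,y)|}(a)$. All its values are in $V$, so that all suprema and infima are attained. We write $\val^n_C$ for the clocked value of $\psi$ over $\K$.

\begin{lemma}\label{lem:clock}
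Let $P\geq1$ be an integer with $(1-\eps)^{1+\eps}\leq\lambda^P\leq1-\eps$. Then
\[|\val_\lambda(\K,\psi)-\val^n_{P\N}|\leq(3d+1)\eps.\]
\end{lemma}
\begin{proof}
Let $\mu=1-\eps$, $a\in V$ and $x\leq y$. Put $t=(y-x)/P$ and $m=|P\N\cap[x,y)|$.
\begin{itemize}
\item The rounding errors form a geometric sum, so $|\gamma^m(a)-\mu^ma|\leq\eps^2/(1-\mu)=\eps$.
\item Since $|m-t|\leq1$, we have $|\mu^m-\mu^t|\leq1-\mu=\eps$.
\item For $b=\mu^t$, we have $b^{1+\eps}\leq\lambda^{y-x}\leq b$, and $b-b^{1+\eps}\leq\eps b\ln(1/b)\leq\eps$.
\end{itemize}
Hence $|\gamma^m(a)-\lambda^{y-x}a'|\leq3\eps+|a-a'|$ for all $a'\in[0,1]$. The two semantics differ by at most $\eps$ on atomic formulas. Each level of $\U_\lambda$ increases the uniform distance between them by at most $3\eps$. The other operators and the quantifiers do not increase it.
\end{proof}

The next construction guesses the values of subformulas, as is done in~\cite{ABK16} for propositional quality.

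\begin{lemma}\label{lem:nba}
For all $v\in V$, one can build an NBA $\B_v$ over $\{0,1\}$ that accepts the clocks $C$ with $\val^n_C\geq v$ if $\psi$ starts with $\exists$, and those with $\val^n_C<v$ otherwise. Its states are words of length $\exp_k(O(n))$. Its initial states, accepting states and transitions can be recognised in space $\exp_k(O(n))$.
\end{lemma}
\begin{proof}
Fix a clock and an assignment. Let $f_1,f_2,f\colon\N\to V$ be the clocked values of $\phi_1$, $\phi_2$ and $\phi_1\U_\lambda\phi_2$. Since $\gamma$ is monotone,
\begin{equation}\label{eq:rec}
f(x)=\max\big(f_2(x),\min(f_1(x),\gamma_x(f(x+1)))\big),
\end{equation}
where $\gamma_x$ is $\gamma$ if $x\in C$, and the identity otherwise. Moreover, $f(x)=f_2(x)$ whenever $f_2(x)\geq f_2(y)$ for all $y\geq x$. This happens infinitely often, as $V$ is finite. Conversely, let $g$ be a solution of~\eqref{eq:rec} that agrees with $f_2$ infinitely often. Unfolding~\eqref{eq:rec} gives $g\geq f\geq f_2$. So $g$ agrees with $f$ infinitely often, and hence everywhere by backward induction. The same holds for $\U$, with every $\gamma_x$ the identity.

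An NBA reading the clock and the traces can thus guess the value of each quantifier-free subformula at each position. It checks these guesses locally, with one Büchi condition for each until operator. It also guesses paths of $\K$ for the traces, and compares the value of the quantifier-free part at position $0$ with $v$. Its states have $O(n)$ bits.

We then remove the quantifier blocks, starting with the innermost. An existential block has value $\geq v$ iff some choice of traces gives a value $\geq v$. A universal block has value $<v$ iff some choice gives a value $<v$. So each block is a projection. Between two blocks, we complement the automaton and intersect it with an automaton checking that the remaining traces belong to $\K$. There are $k$ complementations, each of which adds one exponential to the bounds.
\end{proof}

A finite automaton cannot distinguish between slow clocks with suitable periods.

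\begin{lemma}\label{lem:period}
Let $\B$ be an NBA over $\{0,1\}$ with at most $s$ states, and let $m=(8s^2)!$. Then $\B$ accepts either all or none of the words $(10^{jm})^\omega$ with $j\geq1$. One can decide which is the case in non-deterministic space $O(\log s)$, given access to $\B$.
\end{lemma}
\begin{proof}
Consider the graph of the $0$-transitions, with a flag added to the states to record a visit to an accepting state. It has at most $2s$ vertices. We claim that it has a path of length $jm$ from $a$ to $b$ iff there are a vertex $t$, a cycle through $t$ of length $c\in[1,2s]$, and a path from $a$ to $b$ through $t$ whose length is a multiple of $c$.

Indeed, a path of length $jm$ contains a simple cycle, whose length divides $m$. Conversely, a shortest path from $a$ to $b$ through $t$ of length divisible by $c$ has length at most $2\cdot2s\cdot c\leq jm$. Repeating the cycle extends it to length $jm$.

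This condition does not depend on $j$, and can be checked in non-deterministic space $O(\log s)$. The same is thus true of the edges of the graph that links two states when $\B$ has a run between them on $10^{jm}$, an edge being marked when such a run visits an accepting state. Finally, $(10^{jm})^\omega$ is accepted iff this graph has a cycle with a marked edge that is reachable from an initial state.
\end{proof}

\begin{theorem}\label{thm:upper}
For every Kripke structure $\K$ and every closed formula $\psi$ of alternation depth $k$, the limit $\limval(\K,\psi)$ exists and is $k$-approximable. An approximation within $2^{-n}$ can be computed from $\K$, $\psi$ and $n$.
\end{theorem}
\begin{proof}
Fix $n$, and apply Lemma~\ref{lem:period} with a common bound $s$ for all the automata $\B_v$. The clocked value $\val^n_{P\N}$ is then the same number $v_n$ for all periods $P=jm+1$ with $j\geq1$. The hypothesis of Lemma~\ref{lem:clock} says that $P\in[P_0,(1+\eps)P_0]$, where $P_0=\ln(1-\eps)/\ln\lambda$. As $\lambda$ tends to $1$, the number $P_0$ tends to infinity, and this interval eventually contains such a period. Hence
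\[|\val_\lambda(\K,\psi)-v_n|\leq(3d+1)2^{-n}\qquad\text{for all $\lambda$ close enough to $1$.}\]
Since $n$ is arbitrary, the limit exists, and it is within $(3d+1)2^{-n}$ of $v_n$.

To compute $v_n$, we run the test of Lemma~\ref{lem:period} on each $\B_v$, built on the fly. This takes non-deterministic space $\exp_k(O(n))$, and negative answers can be certified in the same space by the Immerman--Szelepcsényi theorem. It remains to increase $n$ by a constant and to round the result.
\end{proof}

\section{Expressiveness of limit quality}\label{sec:expr}

We now prove the converse of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $k\geq0$, and let $r\in[0,1]$ be $k$-approximable. There is a closed formula $\psi$ of alternation depth $k$ with $\limval(\Kall,\psi)=r$. Its first quantifier can be chosen to be existential or universal.
\end{theorem}

The starting point is the following. For $v\in(0,1)$, define $S$ and $L$ by $\lambda^S=v$ and $\lambda^L=1-v$. A delay $t$ satisfies $\lambda^t\geq v$ iff $t\leq S$, and it satisfies $1-\lambda^t\geq v$ iff $t\geq L$. Both bounds tend to infinity as $\lambda$ tends to $1$, but their ratio
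\[\tau(v)=\frac SL=\frac{\ln v}{\ln(1-v)}\]
does not depend on $\lambda$. The map $\tau$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. Taking $L$ as the unit of time, we thus look for constraints of the form ``at most $\sigma$'' and ``at least $1$'' that can be met exactly when $\sigma>\tau(r)$.

\subsection{Delay automata}

\begin{definition}
A \emph{delay automaton} is a finite non-deterministic automaton that reads a tuple of subsets of $\N$, seen as an infinite word. It has a finite set $R$ of \emph{registers}, which hold non-negative reals and are initially arbitrary. Each transition carries a finite sequence of \emph{instructions} of the following kinds, where $a\in R$, $I\subseteq R$, and $\sigma>0$ is a parameter:
\begin{itemize}
\item $\mathsf{guess}_a$ gives an arbitrary new value to $a$;
\item $\mathsf{short}_I$ tests that the sum of the registers in $I$ is at most $\sigma$;
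\item $\mathsf{long}_I$ tests that this sum is at least $1$.
\end{itemize}
The automaton \emph{accepts at $\sigma$} if some run on a finite prefix of the input leads from an initial state to a final state and passes all its tests.
\end{definition}

\begin{definition}
A \emph{$k$-sentence} has the form $Q_0\bar X_0\cdots Q_k\bar X_k\ \beta$. Here the $\bar X_i$ are tuples of variables ranging over subsets of $\N$, the quantifiers $Q_i$ alternate, $Q_k=\exists$, and $\beta$ is a positive Boolean combination of first-order sentences and delay automata over these variables. The sentence has \emph{threshold} $\rho>0$ if it is true exactly at the parameters $\sigma>\rho$.
\end{definition}

The truth of a $k$-sentence is monotone in $\sigma$. We allow position variables in the prefix, since being a singleton is a first-order property.

\begin{proposition}\label{prop:translate}
Let $r\in(0,1)$, and let $\Psi$ be a $k$-sentence with threshold $\tau(r)$. There is a closed formula $\psi$ of alternation depth $k$, whose last quantifier is existential, such that $\limval(\Kall,\psi)=r$. It can be computed from $\Psi$ and a positive rational lower bound on $\tau(r)$.
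\end{proposition}
\begin{proof}
We use set variables as trace variables, write $Y$ for $p_Y$, and replace first-order sentences by equivalent LTL formulas. Given $v$ and $\lambda$, the numbers $S$ and $L$ are as above. The formula $\psi$ will not depend on them.

\emph{Encoding runs.} To make room for delays, we interpret $\Psi$ on an infinite set $\Gamma=\{g_0<g_1<\cdots\}$, whose \emph{gaps} are the numbers $g_{i+1}-g_i$. A set $X$ represents $X^\Gamma=\{i\mid g_i\in X\}$. Every subset of $\N$ is represented in this way.

Let $\A$ be an automaton of $\Psi$. By adding a transition, we may assume that every accepting run ends by guessing all registers. We write a run on fresh sets $\bar Z$, one for each symbol. The transition that reads letter $i$ is written at position $g_i$. Its instructions follow in order, and then an end symbol, all before $g_{i+1}$. The other positions are \emph{blank}. A first-order sentence $\mathsf{shape}_\A$ states that $\bar Z$ describes in this way a finite path of $\A$, from an initial to a final state, on a prefix of $\bar X^\Gamma$.

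We define the value of a register $a$ at a test as the number of blanks that immediately follow the \emph{next} instruction $\mathsf{guess}_a$. A value is thus recorded at the moment it is overwritten. Let $D_\emptyset=\mathrm{true}$ and, for $I\neq\emptyset$,
\[D_I=\Big(\bigwedge_{a\in I}\lnot\mathsf{guess}_a\Big)\U\bigvee_{a\in I}\Big(\mathsf{guess}_a\land\X\big(\mathsf{blank}\U_\lambda(\lnot\mathsf{blank}\land D_{I\setminus\{a\}})\big)\Big).\]
This formula moves without discount to the first guess of a register of $I$, pays a factor $\lambda$ for each blank that follows, and continues with the other registers. By induction on $I$, its value at a test is $\lambda^t$, where $t$ is the sum of the registers in $I$. Therefore
\[\mathsf{run}_\A=\mathsf{shape}_\A\land\bigwedge_{I\subseteq R}\G(\mathsf{short}_I\to D_I)\land\bigwedge_{I\subseteq R}\G(\mathsf{long}_I\to\lnot D_I)\]
has value at least $v$ iff $\mathsf{shape}_\A$ holds, all short sums are at most $S$, and all long sums are at least $L$. For a suitable integer $\kappa$, independent of $v$ and $\lambda$, we obtain:
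\begin{enumerate}
\item If $\mathsf{run}_\A$ has value at least $v$ for some $\bar Z$, then $\A$ accepts $\bar X^\Gamma$ at $\tau(v)$.
\item Let $\tau(r)<\sigma<\tau(v)$, and let $\lambda$ be close enough to $1$, depending only on $\Psi$, $\sigma$ and $v$. If all gaps of $\Gamma$ are at least $\kappa S$ and $\A$ accepts $\bar X^\Gamma$ at $\sigma$, then $\mathsf{run}_\A$ has value at least $v$ for some $\bar Z$.
\end{enumerate}
For item~1, divide all values by $L$. For item~2, replace each value $t$ of an accepting run by $\lceil L\min(t,1)\rceil$. Long sums are then at least $L$. Short sums are at most $\sigma L+|R|$, which is at most $S$ when $L$ is large. A transition with $b$ instructions needs at most $(b+2)(L+2)$ positions, and $L\leq S/\tau(r)$. So, once $S\geq1$, any $\kappa$ that exceeds all the numbers $(b+2)(1/\tau(r)+2)$ is suitable.

\emph{The formula.} Let $\beta'$ be obtained from $\beta$ by relativising the first-order sentences to $\Gamma$, and by replacing each occurrence of an automaton $\A$ by $\mathsf{run}_\A$, with its own fresh sets. From now on, $\bar Z$ lists all these sets. If $k$ is even, then $Q_0=\exists$, and we let
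\[\psi=\exists\Gamma\ Q_0\bar X_0\cdots Q_k\bar X_k\ \exists\bar Z\quad\G\F\Gamma\land\beta'.\]
If $k$ is odd, then $Q_0=\forall$, and we let
\[\psi=\forall\Gamma\ Q_0\bar X_0\cdots Q_k\bar X_k\ \exists\bar Z\ \exists Y\quad\lnot\G\F\Gamma\lor\mathsf{narrow}\lor\beta'.\]
Here $\mathsf{narrow}$ is the conjunction of $\G((Y\land\X\F Y)\to\X\F_\lambda Y)$ and of the first-order sentence ``$Y$ has at most $\kappa+1$ elements, the least and greatest of which are consecutive in $\Gamma$''. The first conjunct has value at least $v$ iff consecutive elements of $Y$ are at distance at most $S+1$. Hence some $Y$ gives $\mathsf{narrow}$ a value at least $v$ if $\Gamma$ has a gap below $\kappa S$, and none does if all gaps exceed $\kappa(S+1)$. For both parities, $\psi$ has alternation depth $k$.

\emph{Its limit value.} Say that $\psi$ \emph{reaches} $v$ if the Boolean statement made of its prefix, followed by ``the quantifier-free part has value at least $v$'', is true. By induction on the prefix, the value of $\psi$ is at least $v$ if it reaches $v$, and at most $v$ otherwise.
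\begin{itemize}
\item Let $v>r$, and suppose that $\psi$ reaches $v$. Take a witness $\Gamma$ if $k$ is even, and an infinite $\Gamma$ with all gaps above $\kappa(S+1)$ if $k$ is odd. Since $\beta$ is positive, item~1 shows that $\Psi$ is true at $\tau(v)<\tau(r)$, a contradiction. So $\val_\lambda(\Kall,\psi)\leq v$ for all $\lambda$.
\item Let $v<r$, and choose $\sigma$ with $\tau(r)<\sigma<\tau(v)$. Then $\Psi$ is true at $\sigma$. For $\lambda$ close enough to $1$, item~2 shows that the statement that follows the quantifier on $\Gamma$ holds for every infinite $\Gamma$ with all gaps at least $\kappa S$. If $k$ is odd, the first two disjuncts cover the other sets $\Gamma$. So $\psi$ reaches $v$.
\end{itemize}
Hence the limit value is $r$.
\end{proof}

\subsection{Counting with delays}

In this subsection and the next one, we fix a real $\rho\geq1$, which is the intended threshold. We let $H=\lceil\rho\rceil$ and, for $N\geq1$,
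\[\theta_N=\frac1{2(2N+3)^2}.\]
We describe two routines of delay automata. The first one counts exactly up to $N$, given a test ``at most $1$'' that is accurate within $\theta_N$. The second one obtains such a test from a rational approximation of $\rho$. Below, $s$ and $t$ are sums of distinct registers. For $j\in\{1,\dots,H\}$, the test $s+(j-1)\leq\sigma$ is available: we guess $j-1$ auxiliary registers, test that each is at least $1$, and add them to $s$.

\subparagraph*{Measurements}
A \emph{ruler} is a pair $(e,j)$, where $e$ is a register and $j\in\{1,\dots,H\}$ is kept in the control state. Its \emph{error} is $\delta=\sigma-e-j$. It provides the test $s\leq1+\delta$, in the form $s+e+(j-1)\leq\sigma$. We write $s\preceq t$ for the sequence
\[\text{guess }w;\qquad\text{test }s+w\leq1+\delta;\qquad\text{test }t+w\geq1,\]
where $w$ is an auxiliary register. It can be passed iff $s\leq\min(t,1)+\delta$.

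A \emph{measurement of a register $u$ in $\ell\geq0$ steps} proceeds as follows. Let $a_0$ and $b_0$ be empty sums. For $i=1,\dots,2\ell+1$, it guesses $a_i$ and $b_i$, and executes
\[a_{i-1}+u\preceq a_i\qquad\text{and}\qquad b_i\preceq b_{i-1}+u.\]
It ends with the test $b_{2\ell+1}+u\geq1$. The first iteration is performed at the start, and each \emph{step} consists of two more. Four registers suffice for all the $a_i$ and $b_i$, and neither $u$ nor the ruler is modified. The number $\ell$ is not stored: the automaton decides when to take a step and when to stop. It can run a fixed number of measurements in parallel.

Let $u_\ell$ be the midpoint of the interval $[\frac1{2\ell+2},\frac1{2\ell+1}]$.

\begin{lemma}\label{lem:measure}
Let $N\geq1$.
\begin{enumerate}
\item If the same value is measured in $\ell\leq N$ steps and in $\ell'$ steps, with rulers of error at most $\theta_N$ (possibly different ones), then $\ell=\ell'$.
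\item If $\delta\geq-\theta_N$ and $\ell\leq N$, then $u_\ell$ can be measured in $\ell$ steps.
\item If $\delta\geq1/(2N+1)$, then $u_N$ can also be measured in $N+1$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=2\ell+1$. In a successful measurement, we have $a_{m-1}\geq(m-1)(u-\delta)$ and $a_{m-1}+u\leq1+\delta$. We also have $b_m\leq m(u+\delta)$ and $b_m+u\geq1$. Hence
\begin{equation}\label{eq:window}
\frac{1-m\delta}{m+1}\ \leq\ u\ \leq\ \frac1m+\delta.
\end{equation}
Conversely, assume~\eqref{eq:window} and $\delta\geq-1$. Then $u+\delta\geq0$, and all tests are passed with $a_i=i\max(u-\delta,0)\leq1$ and $b_i=\min(i(u+\delta),1+\delta)$.

For item~1, suppose that $\ell\neq\ell'$. The smaller of the two is at most $N$, so we may assume that $\ell<\ell'$. By~\eqref{eq:window}, $\frac1{2\ell+2}-\theta_N\leq u\leq\frac1{2\ell+3}+\theta_N$. This contradicts $\frac1{(2\ell+2)(2\ell+3)}>2\theta_N$. For item~2, the distance from $u_\ell$ to both ends of its interval is $\frac1{2m(m+1)}\geq\theta_N$, so~\eqref{eq:window} holds. For item~3, we have $\frac1{2N+4}\leq u_N\leq\delta$, so~\eqref{eq:window} holds with $m=2N+3$.
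\end{proof}

\subparagraph*{Calibrations}
Rulers are guessed, so their error has to be checked. We do so along a word that follows the rotation by $\rho$ modulo $1$ until it almost returns to its starting point.

\begin{definition}
A non-empty word $j_1\cdots j_q$ over $\{1,\dots,H\}$ is an \emph{$N$-guide} if the numbers $y_i=j_1+\dots+j_i-i\rho$ satisfy $y_i\in[0,1]$ for $0\leq i<q$, and $|y_q|\leq\theta_N$.
\end{definition}

The \emph{calibration} of a ruler $(e,j)$ on a word $j_1\cdots j_q$ uses successive values $e_0,\dots,e_{q-1}$. The last one is $e$, and the others are guessed. On the letter $j_i$ with $i<q$, it guesses $w$ and tests
\[e_{i-1}+w+(j_i-1)\leq\sigma\qquad\text{and}\qquad w+e_i\geq1.\]
On the last letter, it checks that $j_q=j$. Two registers suffice for $e_0,\dots,e_{q-2}$, and the automaton guesses which letters are the last two.

\begin{lemma}\label{lem:calibrate}
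Consider the calibration on an $N$-guide.
\begin{enumerate}
\item If $\sigma\leq\rho$, every ruler that passes it has error at most $\theta_N$.
\item If $\sigma\geq\rho$, some ruler of error at least $\sigma-\rho-\theta_N$ passes it.
\end{enumerate}
\end{lemma}
\begin{proof}
The tests imply $e_i\geq e_{i-1}+j_i-\sigma$. Since $e_0\geq0$, the error $\sigma-e_{q-1}-j_q$ is at most $q\sigma-(j_1+\dots+j_q)$. If $\sigma\leq\rho$, this is at most $-y_q\leq\theta_N$.

If $\sigma\geq\rho$, take $e_i=y_i$, and $w=1-y_i$ on the letter $j_i$. The two tested sums are then $\rho$ and $1$, and the error is $\sigma-\rho-y_q$.
\end{proof}

\begin{lemma}\label{lem:guide}
If $\rho$ is $k$-approximable, an $N$-guide of length $O(N^2)$ can be computed from $N$, on a one-way output tape, in space $\exp_k(O(\log(N+1)))$. The computation is non-deterministic if $k=0$, and deterministic if $k\geq1$.
\end{lemma}
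\begin{proof}
Let $M$ be the integer $1/\theta_N$. We compute a dyadic rational $\tilde\rho$ with $O(\log M)$ bits such that $|\tilde\rho-\rho|\leq1/(2M^3)$. By Dirichlet's approximation theorem, there are coprime integers $p$ and $q$ with $1\leq q\leq M$ and $|q\tilde\rho-p|\leq1/(M+1)$. We find them by exhaustive search. Then
\[|q\rho-p|\leq\frac1{M+1}+\frac1{2M^2}\leq\frac1M.\]
In particular, $q\leq p\leq qH$. We output the letters $j_i=\lceil ip/q\rceil-\lceil(i-1)p/q\rceil$ for $1\leq i\leq q$, which belong to $\{1,\dots,H\}$. We have $|y_q|=|p-q\rho|\leq\theta_N$. For $0<i<q$, coprimality gives $\lceil ip/q\rceil-ip/q\in[\frac1q,1-\frac1q]$, while $|ip/q-i\rho|\leq\frac1M\leq\frac1q$. Hence $y_i\in[0,1]$.
\end{proof}

\subsection{Sentences with a prescribed threshold}

An $N$-guide allows an automaton to count up to $N$, and this will be enough to certify an $(N+1)$-guide. Our sentences state that, at some point of this process, two counts that should agree are different. If $\sigma\leq\rho$, this never happens. If $\sigma>\rho$, the rulers may keep an error close to $\sigma-\rho$ while $N$ grows, and it eventually does.

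\subparagraph*{The alternation-free case}
Here the automaton computes the guides itself.

\begin{proposition}\label{prop:zero}
Every $0$-approximable $\rho\geq1$ is the threshold of a $0$-sentence.
\end{proposition}
\begin{proof}
A work tape of $O(\log N)$ bits can be simulated by a fixed number of counters bounded by $N$, by cutting it into pieces and reading each piece as a number~\cite{FMR68}. Lemma~\ref{lem:guide} thus gives a non-deterministic counter machine $\M$, with increments, decrements and tests for zero, that starts with empty counters and works in \emph{rounds} $N=1,2,\dots$ as follows. During round $N$, all counters are at most $N$. Every completed round $N$ outputs an $(N+1)$-guide and leaves $N$ in the first counter. Some run completes all rounds. (Finitely many initial rounds can be handled by the control states.)

We build a delay automaton $\A$ that ignores its input, keeps a \emph{current} ruler for its measurements, and represents each counter by a register. It first calibrates the current ruler on a fixed $1$-guide, and measures the register of each counter in $0$ steps. It then simulates $\M$.
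\begin{itemize}
\item To test a counter, it measures its register and observes whether it takes a step.
\item To increment (respectively, decrement) a counter, it guesses a new register. It measures the old and the new register in parallel, with one step more (respectively, fewer) for the new one. The new register then represents the counter, and the old one can be reused.
\item In each round, it guesses a new ruler and calibrates it on the output of the round. This ruler becomes current in the next round.
\end{itemize}
At the end of a round, before changing rulers, $\A$ may measure the register of the first counter twice in parallel, with numbers of steps that differ by one. It accepts if this succeeds.

Let $\sigma\leq\rho$. We show by induction along a run of $\A$ that it follows a run of $\M$, and that the following holds in round $N$. The current ruler has error at most $\theta_N$. Moreover, if a counter holds $\ell$, its register was measured in $\ell$ steps in some round $N'$ with $\ell\leq N'\leq N$, where the initialisation counts as part of round $1$. Indeed, as $\theta_N\leq\theta_{N'}$, item~1 of Lemma~\ref{lem:measure} shows that any new measurement of this register takes $\ell$ steps. So each counter operation is simulated correctly. The output of the round is then an $(N+1)$-guide, and the next ruler has error at most $\theta_{N+1}$ by Lemma~\ref{lem:calibrate}. Since the two final measurements must also take the same number of steps, $\A$ does not accept.

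Let $\sigma>\rho$. We follow a run of $\M$ that completes all rounds, and represent a counter holding $\ell$ by the value $u_\ell$. By Lemma~\ref{lem:calibrate}, the ruler of round $N$ can be chosen with error at least $\sigma-\rho-\theta_N$. By item~2 of Lemma~\ref{lem:measure}, all operations succeed. For $N$ large, $\sigma-\rho-\theta_N\geq1/(2N+1)$, and $\A$ accepts by item~3.

The sentence $\exists X\ \A$ thus has threshold $\rho$.
\end{proof}

\subparagraph*{The case of quantifier alternations}
When $k\geq1$, the computation of a guide no longer fits in the counters. It is supplied by the first quantifier block, and checked by the following ones.

\begin{proposition}\label{prop:alt}
For $k\geq1$, every $k$-approximable $\rho\geq1$ is the threshold of a $k$-sentence.
\end{proposition}
\begin{proof}
For an integer $c\geq1$, let $W_0(N)=N^c$ and $W_{i+1}(N)=W_i(N)\,2^{W_i(N)}$. For $N\geq2$, the space bound of Lemma~\ref{lem:guide} is $\exp_{k-1}(N^{O(1)})$. So, for $c$ large enough, there is a deterministic one-tape machine $\M$ with the following behaviour. Started on $W_{k-1}(N)-1$ blank cells between end markers, with $N\geq2$, it recovers $N$ from the length of its tape, and halts with an $(N+1)$-guide followed by blanks.

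\emph{The word of all computations.} A \emph{row} is the symbol $\#$ followed by a configuration of $\M$. A computation is written as its sequence of rows followed by the symbol $\$$. These two symbols act as end markers. As usual, a \emph{local rule} gives the next content of a cell from its current content and those of its two neighbours. \emph{Stage $N$} of a word is the factor that ends with the $N$-th $\$$ and starts just after the previous one, if any. Its \emph{output} is the sequence of letters of $\{1,\dots,H\}$ after its last $\#$. An \emph{anchor} is an occurrence of $\$$ other than the first.

Let $A^*$ be the infinite word that starts with $\$\#g\$$ for a fixed $2$-guide $g$, and whose stage $N+1$, for $N\geq2$, is the computation of $\M$ on $W_{k-1}(N)-1$ cells. For all $N\geq2$, the output of its stage $N$ is an $N$-guide.

We encode a word $A$ by a tuple of sets, one for each letter. A first-order sentence $\mathsf{form}(A)$ states that $A$ starts with $\$\#g\$$ and has infinitely many stages. It also states that every stage after the second is a sequence of rows, the first of which is an initial configuration, and the last of which is the only one in the halting state. A first-order formula $\mathsf{ok}(z,x,y)$ states that, if $z$ is an anchor and $x$ lies in the stage that follows $z$, then:
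\begin{itemize}
\item if $x$ carries $\#$, then $y$ is the next position that carries $\#$ or $\$$;
\item if $x$ is a cell of a row other than the last one of its stage, then $y$ carries the letter given by the local rule at $x$.
\end{itemize}
Assume $\mathsf{form}(A)$, and let $z$ be the anchor that ends stage $N$. Then $\mathsf{ok}(z,x,x+W_{k-1}(N))$ holds for all $x$ iff the words $A$ and $A^*$ have the same stage $N+1$.

\emph{Measuring the distance $W_0(N)$.} We define a delay automaton $J_0(z,x,y)$, which also reads $A$. It checks that $z$ is an anchor and that $x<y$. It guesses a ruler and a register $u$ once and for all, and runs three tasks in parallel.
\begin{itemize}
\item It calibrates the ruler on the output of the stage that ends at $z$, guessing where this output starts.
\item It measures $u$, with one step for each $\$$ up to and including $z$.
\item It checks that $[x,y)$ has rank $c$. An interval has \emph{rank $0$} if it is a single position. It has \emph{rank $i+1$} if it is cut into one or more intervals of rank $i$, along which $u$ is measured with one step per interval. This takes $c$ nested measurements, with guessed cuts.
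\end{itemize}
Each letter triggers a bounded number of instructions, as required. Suppose that $A$ agrees with $A^*$ up to the anchor $z$ that ends stage $N$. The second task measures $u$ in $N$ steps. Lemmas~\ref{lem:measure} and~\ref{lem:calibrate} thus give the following, where we take $u=u_N$ for the last two items.
\begin{enumerate}
\item If $\sigma\leq\rho$, then $J_0(z,x,y)$ implies $y=x+N^c$.
\item If $\sigma>\rho$, then $y=x+N^c$ implies $J_0(z,x,y)$.
\item If $\sigma>\rho$ and $N$ is large enough, then $J_0(z,x,x+N^c+1)$ holds too, since one interval of rank $1$ may have $N+1$ positions.
\end{enumerate}
Consequently, the formula
\[\mathsf{clash}(A)=\exists z,x,y,y'\quad y<y'\land J_0(z,x,y)\land J_0(z,x,y')\]
holds for $A=A^*$ iff $\sigma>\rho$.

\emph{Measuring longer distances.} Following~\cite{Sto74,SVW87}, we let
\[J_{i+1}(z,x,y)=\exists B,E\ \forall x',y'\quad J_i(z,x',y')\to\mathsf{count}(x,y,x',y',B,E).\]
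The first-order formula $\mathsf{count}$ states that $x<y$ and $x,y\in B$, so that $B$ cuts $[x,y)$ into \emph{segments}. Reading membership in $E$ as a bit, it further states that:
\begin{itemize}
\item the first segment has only zeros, and the last segment is the only one that has only ones;
\item if $x'$ starts a segment, then $y'$ is the next element of $B$;
\item if $x'$ lies in a segment other than the last, then the bits at $x'$ and $y'$ differ iff all bits before $x'$ in its segment are ones.
\end{itemize}
Suppose that $J_i(z,x',y')$ means $y'=x'+m$, with $m\geq1$. These conditions then say that all segments have length $m$ and list $0,1,\dots,2^m-1$ in binary, least significant bit first. So $J_{i+1}(z,x,y)$ means $y=x+m2^m$.

\emph{The sentence.} Let $\Theta(A)=\mathsf{form}(A)\land\forall z\ \Theta_z$, where
\[\Theta_z=\forall x,y\quad J_{k-1}(z,x,y)\to\mathsf{ok}(z,x,y).\]
Assume $\mathsf{form}(A)$, and let $z$ be the anchor that ends stage $N$. Let $\Theta_z^*$ be obtained from $\Theta_z$ by replacing $J_0(z,x',y')$ by $y'=x'+N^c$. By the above, $\Theta_z^*$ holds iff $A$ and $A^*$ have the same stage $N+1$. If $z$ is not an anchor, $\Theta_z$ holds trivially.

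The automaton $J_0$ occurs once in $\Theta_z$, on the left of $k$ nested implications. Its occurrence is thus positive if $k$ is even, and negative if $k$ is odd. Items~1 and~2 leave two cases.
\begin{itemize}
\item If $k$ is even and $\sigma\leq\rho$, or $k$ is odd and $\sigma>\rho$, then $\Theta_z$ implies $\Theta_z^*$ whenever $A$ agrees with $A^*$ up to $z$. By induction on the stages, $\Theta(A)$ implies $A=A^*$.
\item Otherwise, $\Theta_z^*$ implies $\Theta_z$ whenever $A$ agrees with $A^*$ up to $z$. So $\Theta(A^*)$ holds.
\end{itemize}
It follows that the sentence
\[\Psi=\begin{cases}\exists A\quad\Theta(A)\land\mathsf{clash}(A)&\text{if $k$ is even}\\ \forall A\quad\lnot\Theta(A)\lor\mathsf{clash}(A)&\text{if $k$ is odd}\end{cases}\]
is true iff $\sigma>\rho$.

It remains to count the quantifier blocks. When $\Theta$ is put in prenex form, the sets $B,E$ of each $J_{i+1}$ join the preceding block, and its positions $x',y'$ open a new one. So $\Theta$ has $k$ blocks, the first of which is universal. For both parities, we obtain $k+1$ blocks for $\Psi$. The last one is existential, and also receives the variables of $\mathsf{clash}$. All occurrences of $J_0$ in $\Psi$ are positive. Hence $\Psi$ is equivalent to a $k$-sentence.
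\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constant formulas give $0$ and $1$, so let $r\in(0,1)$ and $\rho=\tau(r)$. The series $\ln x=-\sum_{i\geq1}(1-x)^i/i$ converges geometrically near $r$ and near $1-r$. Thus $n$ bits of $\rho$ can be obtained from $O(n)$ bits of $r$ by fixed-point arithmetic in space $O(n)$, and $\rho$ is $k$-approximable.

Since $\rho$ may be smaller than $1$, let $h=\lceil1/\rho\rceil-1$, so that $0<1-h\rho\leq\rho$. The real $\rho'=\rho/(1-h\rho)$ is at least $1$ and is $k$-approximable. By Proposition~\ref{prop:zero} or~\ref{prop:alt}, it is the threshold of a $k$-sentence $\Psi'$. We modify each long test of $\Psi'$ as follows: we guess $h$ auxiliary registers, test that each is at most $\sigma$, and add them to the tested sum. This has the effect of testing that the original sum is at least $1-h\sigma$. When $h\sigma<1$, rescaling the registers shows that the new sentence is true at $\sigma$ iff $\Psi'$ is true at $\sigma/(1-h\sigma)$, that is, iff $\sigma>\rho$. By monotonicity, the new sentence has threshold $\rho$.

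Proposition~\ref{prop:translate} now gives a formula of alternation depth $k$ and limit value $r$. To obtain the other first quantifier, we apply the construction to $1-r$, exchange $\exists$ and $\forall$, and negate the quantifier-free part.
\end{proof}

\subsection{Limit values and the model checking problem}

\begin{theorem}\label{thm:main}
For every $k\geq0$, the limit values of closed formulas of alternation depth $k$, over Kripke structures with rational weights, are exactly the $k$-approximable reals of $[0,1]$. These sets increase strictly with $k$, and their union is the set of elementary reals of $[0,1]$.
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, only strictness remains to be proved. The space hierarchy theorem gives a set $E$ of positive integers that is decidable in deterministic space $\exp_{k+1}(2^m)$ on $m$-bit inputs, but not in space $\exp_k(c2^m)^2$ for any $c$. The real $r=\sum_{i\in E}4^{-i}$ is $(k+1)$-approximable. The fractional part of $4^ir$ is at most $1/3$. So an approximation of $4^ir$ within $1/8$ determines its integer part, which is odd iff $i\in E$. If $r$ were $k$-approximable, Savitch's theorem would therefore contradict the choice of $E$.
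\end{proof}

A block of $m$ universal quantifiers over $\Kall$ amounts to a single one over the structure that generates all Boolean traces on $m$ propositions. The case $k=0$ thus yields:

\begin{corollary}
The limit values of \LTLtemp formulas over Boolean Kripke structures are exactly the $0$-approximable reals of $[0,1]$.
\end{corollary}

For instance, the usual series show that $1/e$ and $\ln2$ are such limit values. Finally, although limit values can be approximated to any precision, they cannot be model checked exactly.

\begin{corollary}
Let ${\bowtie}\in\{\leq,=,\geq\}$. Given a Boolean Kripke structure $\K$ and an \LTLtemp formula $\phi$, deciding whether $\limval(\K,\forall\pi\,\phi)\bowtie2/3$ is $\Pi^0_1$-complete. The same holds for closed \HLTLtemp formulas.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}, strict inequalities are semi-decidable, which gives membership in $\Pi^0_1$.

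Given a Turing machine, let $\xi=2^{-t-2}$ if it halts on the empty tape after exactly $t\geq1$ steps, and $\xi=0$ if it never halts. Since $\tau(1/3)\in(2.7,2.8)$, both reals $\rho^\pm=\tau(1/3)\pm\xi$ lie in $(2,3)$. They are $0$-approximable, as it suffices to simulate $n$ steps of the machine. The approximating machines and their space constants can be computed from the given machine. Given these data and $H=3$, the constructions of Lemma~\ref{lem:guide} and of Propositions~\ref{prop:zero} and~\ref{prop:translate} are effective.

After negation, we obtain two \LTLtemp formulas with limit values $1-\tau^{-1}(\rho^+)$ and $1-\tau^{-1}(\rho^-)$. If the machine never halts, both values are $2/3$. Otherwise, the first is greater than $2/3$ and the second is smaller. So non-halting reduces to each of the three problems.
\end{proof}

\section{Conclusion}

We have shown that, with a single exponential discount factor, the temporal quality of a hyperproperty converges when the factor tends to $1$. This gives a measure of quality that depends on no parameter. It can be approximated to any precision, but its exact model checking is undecidable. Its possible values are described by a space bound at every alternation depth.

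Our formulas rely on the undiscounted until operator to add delays that are far apart. We do not know which limit values remain if every temporal operator is discounted, as in~\cite{ABJ23}. It would also be interesting to study several factors that tend to $1$ at different speeds, and the expected value of a formula over a Markov chain.

\end{document}
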